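# The least bias of sign-respecting estimators at endpoints and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correction to the sample maximum respects the sign of the bias if it is never negative. We determine how much bias such a correction must leave, with no condition on its variance. The density is assumed bounded, supported on an interval of bounded length, and at least $b>0$ near the endpoint. If it lies there in a Hölder ball of order $s>0$ and radius $L$, the least worst-case bias is asymptotic to $C_sLb^{-s-2}n^{-s-1}$. Here $C_s$ is the value of an extremal problem, and $C_1=0.3238\ldots$. If the density is uniformly analytic near the endpoint, the least worst-case bias lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$. In both cases, corrections of unrestricted sign can leave a bias that is exponentially small in $n$. We also treat an increasing boundary of a planar Poisson process, with slope and intensity bounded away from zero and infinity and with $s$-Hölder intensity. The infimum of the worst-case bias is then of order $n^{-1/2}$ for monotone estimators, of order $n^{-(1+s)/2}$ for estimators that never fall below the free disposal hull, and zero for unrestricted estimators.

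*Key words and phrases.* Bernoulli factory, bias correction, endpoint, free disposal hull, high-order kernel, minimax bias, range-preserving estimator.

## 1. Introduction

An estimate of the upper endpoint of a distribution is contradicted by the data if it lies below the sample maximum. Classical bias corrections of high order, such as those of Robson and Whitlock (1964), can produce such estimates.

Hall and Park (2002) avoided this by translating the argument of a nonnegative kernel. Their correction uses $m$ spacings, where $m\to\infty$. For a twice continuously differentiable density, its stochastic expansion has a systematic error term of size $m^2/n^3$. They also showed that, as an estimator of the bias of the maximum, it attains the optimal relative rate $n^{-2/5}$. That rate includes random error, and does not limit the bias of the corrected estimator.

In this paper we find that limit. For densities with $s$ derivatives it is of order $n^{-s-1}$, and we identify the asymptotic constant for every $s>0$. For analytic densities it is $\exp\{-\Theta(\sqrt n)\}$. The lower bounds apply to every sign-respecting estimator, however variable. The upper bounds are given by estimators with mean squared error $O(n^{-2})$. The limits are caused by the sign constraint: without it, and with unrestricted variance, exponentially small bias is possible for every $s>0$. Section 2 describes the estimator used in the Hölder case.

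Section 3 concerns monotone boundaries in the plane. There Hall and Park corrected the interpolated free disposal hull by a bootstrap method, and proposed making the result monotone. We show that monotonicity and sign are constraints of different strength. Over a class of boundaries with bounded slopes, no monotone estimator improves on the order of the hull's worst-case bias. A sign-respecting estimator can gain a factor of order $n^{-s/2}$, and no more. Constants are discussed in Section 4, the theorems are stated in Section 5, and proofs are in Section 6.

Other endpoint estimators that exceed the maximum include those of Cooke (1979) and Fraga Alves, Neves and Rosário (2017). Lower bounds on bias under a constraint on variance were given by Low (1995) and by Derumigny and Schmidt-Hieber (2023), who include a Poisson boundary model. When the intensity is known, Reiß and Selk (2017) estimate integrals of a boundary without bias by counting points. Our bivariate estimator uses that idea.

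The conflict between unbiasedness and constraints on range was studied by Hoeffding (1984). It also underlies the Bernoulli factory of Keane and O'Brien (1994) and Nacu and Peres (2005). The closest precedent for our lower bounds is Jacob and Thiery (2015). They showed that no general scheme turns nonnegative unbiased estimators of $\lambda$ into one of $1/\lambda$. The products in Sections 2 and 3 are versions of the Poisson estimator of Monte Carlo theory; see Wagner (1987) and Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Duality between kernels and extremal functions is familiar from Donoho and Liu (1991). We know of no earlier determination of the least bias of sign-respecting endpoint or boundary estimators.

## 2. One dimension: Product corrections at endpoints

Let $X_1,\dots,X_n$ be independent, with density $f$, distribution function $F$ and unknown upper endpoint $a$. Fix $0<b<B$ with $bB>1$. We always assume that

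$$
f=0\ \text{ outside }[a-B,a],\qquad f\le B,\qquad f\ge b\ \text{ on } I_a=[a-1/B,a]. \tag{2.1}
$$

An estimator $\hat a$ is *sign-respecting* if $\hat a\ge X_{(n)}=\max_iX_i$. We allow randomization. Averaging it out preserves the mean and the constraint, and does not increase the variance.

Let $D_1,\dots,D_{n-1}$ be the distances from $X_{(n)}$ to the other data, listed in order of observation. Given $X_{(n)}=x$, they are independent with density $q_x(y)=f(x-y)/F(x)$, $y\ge0$. Let $T$ be a function of the distances, and put $t(x)=E(T\mid X_{(n)}=x)$. Since $E(a-X_{(n)})=\int_{-\infty}^aF^n$,

$$
E(X_{(n)}+T)-a=\int_{-\infty}^aF(x)^n\{nq_x(0)t(x)-1\}\,dx. \tag{2.2}
$$

We therefore seek a nonnegative estimator of $1/q_x(0)$.

Fix $s>0$, and let $k=\lceil s\rceil-1$. Write $\mathcal K_s$ for the set of bounded, compactly supported functions $K$ on $[0,\infty)$ such that $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le k$. Put
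$$\mathcal K_s^+=\{K\in\mathcal K_s:K\le1\}.$$
Every member of $\mathcal K_s$ has a dilation in $\mathcal K_s^+$.

If $K\le1$, the product $\prod_{i\le N}\{1-K(NpD_i)\}$ is nonnegative, whatever negative lobes $K$ may have. Its mean is close to $(1-z/N)^N$, where $z=q_x(0)/p$. To obtain $1/z$ we multiply by an estimate of

$$\rho(z)=z^{-1}(1-z/N)^{-N}.$$

This function is almost stationary at $z=1$. So if $p$ is a pilot estimate of $q_x(0)$, then $\rho(z)$ can be estimated with a wider bandwidth and few data.

In detail, put $\gamma=\min(s/2,1/5)$, choose an integer $J$ with $\gamma(J+1)>s$, and let

$$m=\lfloor n/\log n\rfloor,\qquad N=n-1-(J+1)m,\qquad h=n^{-1+\gamma/(2s)}.$$

Divide $D_{N+1},\dots,D_{n-1}$ into blocks $0,\dots,J$ of size $m$. Let $p$ be $n^{1/2}$ times the proportion of block $0$ lying in $[0,n^{-1/2}]$, truncated to $[b,2B]$. For $l\ge1$ let $\hat q_l=(mh)^{-1}\sum K(D_i/h)$, the sum being over block $l$. Define

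$$
\hat\rho=\sum_{j=0}^J\frac{\rho^{(j)}(1)}{j!}\prod_{l=1}^j\Big(\frac{\hat q_l}{p}-1\Big),\qquad
\hat a_K=X_{(n)}+\frac{\max(\hat\rho,0)}{np}\prod_{i=1}^N\{1-K(NpD_i)\}. \tag{2.3}
$$

This estimator is sign-respecting whenever $K\in\mathcal K_s^+$.

## 3. Two dimensions: Correcting the free disposal hull

Suppose the data $(X_i,Y_i)$ form a Poisson process on $[-1,1]\times\mathbb R$ with intensity $n\lambda(x,y)I\{y\le g(x)\}$. Both $\lambda$ and the increasing function $g$ are unknown. The free disposal hull estimator of Deprins, Simar and Tulkens (1984) is
$$\hat g(x)=\max\{Y_i:X_i\le x\}.$$
We call an estimator *sign-respecting* if it never falls below $\hat g$.

If $(x,y)$ lies under the boundary, so does every point to its south-east. Those points can be used to estimate $1/\{n\lambda(x,y)\}$. Take $K\in\mathcal K_s$ with $|K|\le1$ and a small constant $t_0>0$, and put

$$
S(x,y)=\int_0^{t_0}\prod_{j:\,X_j>x,\ Y_j<y}\Big\{1-K\Big(\frac{X_j-x}{\sqrt t}\Big)K\Big(\frac{y-Y_j}{\sqrt t}\Big)\Big\}\,dt\ \ge0.
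$$

Our estimator uses these weights to count the points that rise above $\hat g(x)$ in a thin strip to the right of $x$:

$$
\check g(x)=\hat g(x)+w^{-1}\sum_iI\{x<X_i\le x+w,\ Y_i>\hat g(x)\}\,S(X_i,Y_i). \tag{3.1}
$$

It is designed for least bias, and we make no claim about its variance.

## 4. Numerical properties of the limiting constant

For a $k$ times continuously differentiable function on an interval, write
$$[\varphi]_s=\sup_{u\ne v}\frac{|\varphi^{(k)}(u)-\varphi^{(k)}(v)|}{|u-v|^{s-k}}.$$
Let $\mathcal P_s$ be the set of nonnegative, integrable $\psi\in C^{k+1}[0,\infty)$ with $[\psi-\psi']_s\le1$. The constant that governs the least bias is

$$
C_s=\sup_{\psi\in\mathcal P_s}\Big\{\psi(0)-\int_0^\infty\psi\Big\}. \tag{4.1}
$$

Put $\psi_\varphi(u)=\int_0^\infty e^{-t}\varphi(u+t)\,dt$, so that $\psi_\varphi-\psi_\varphi'=\varphi$ and $[\psi_\varphi]_s\le[\varphi]_s$. The constant associated with a kernel $K\in\mathcal K_s$ is

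$$
C(K)=\sup_{[\varphi]_s\le1}\Big|\psi_\varphi(0)-\int K\psi_\varphi\Big|\ \le\int u^s|K(u)|\,du. \tag{4.2}
$$

**Proposition 4.1.**

(a) *For each $s>0$, $C_s=\inf_{K\in\mathcal K_s^+}C(K)\in(0,\infty)$. The supremum in* (4.1) *may be restricted to compactly supported $\psi$.*

(b) *$C_1=u_*-u_*^2/2=0.3238\ldots$, where $u_*=1.5936\ldots$ is the positive root of $u=2(1-e^{-u})$.*

(c) *The ratio $C_s^{1/s}/s$ is bounded away from zero and infinity over the integers $s\ge1$.*

For comparison, $2X_{(n)}-X_{(n-1)}$ is sign-respecting and has bias $\int_{-\infty}^a\{nF^{n-1}(1-F)-F^n\}$. If $f$ has Lipschitz constant $L$ on $I_a$, this equals $\int_{I_a}F^n(1-F)f'/f^2$ up to an exponentially small term. Its worst case is asymptotic to $Lb^{-3}n^{-2}$. By part (b) and Theorem 5.2 below, the best sign-respecting correction leaves about 32.4% of that bias.

## 5. Theoretical properties

### 5.1. Endpoints of Hölder densities

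Fix $L>0$. Let $\mathcal F_s$ be the class of densities that satisfy (2.1) for some $a$ and have $[f]_s\le L$ on $I_a$.

**Theorem 5.1.** *For each $s>0$ and $K\in\mathcal K_s$,*

$$
\limsup_{n\to\infty}\,n^{s+1}\sup_{f\in\mathcal F_s}|E_f\hat a_K-a|\le C(K)Lb^{-s-2},\qquad
\sup_{f\in\mathcal F_s}E_f(\hat a_K-a)^2=O(n^{-2}).
$$

For a class $\mathcal F$, define

$$
\mathcal B_n^+(\mathcal F)=\inf_{\hat a\ge X_{(n)}}\ \sup_{f\in\mathcal F}|E_f\hat a-a|.
$$

Let $\mathcal B_n(\mathcal F)$ be the same infimum over all estimators. An estimator without a finite mean is assigned infinite bias.

**Theorem 5.2.** *For each $s>0$,*

$$
\lim_{n\to\infty}n^{s+1}\mathcal B_n^+(\mathcal F_s)=C_sLb^{-s-2}.
$$

In particular, with two derivatives, which is the smoothness considered by Hall and Park, the least bias has exact order $n^{-3}$.

By (4.2), $C(K)\to0$ when $K$ is rescaled to concentrate at the origin, which violates $K\le1$. Estimators that ignore the sign can therefore beat the bound in Theorem 5.2 by any constant factor while keeping mean squared error $O(n^{-2})$.

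### 5.2. Endpoints of analytic densities

Let $\mathcal A$ be the class of densities satisfying (2.1) whose restriction to $I_a$ extends holomorphically to the disc $|z-a|<2/B$, with modulus at most $B$.

**Theorem 5.3.** *There are constants $c,C>0$, depending only on $b$ and $B$, such that for all large $n$,*

$$
e^{-C\sqrt n}\le\mathcal B_n^+(\mathcal A)\le e^{-c\sqrt n}.
$$

*The upper bound holds for an estimator satisfying $0\le\hat a-X_{(n)}\le2/(nb)$.*

The upper bound uses a different construction from (2.3), intended only as an existence proof. We do not determine the constant in the exponent. The next result, which places no restriction on variance, shows what the sign constraint costs.

**Theorem 5.4.** *If $\mathcal F=\mathcal A$, or $\mathcal F=\mathcal F_s$ for some $s>0$, then $\mathcal B_n(\mathcal F)=O\big(n\{1-b/(2B)\}^n\big)$.*

### 5.3. Monotone boundaries

Let $\mathcal G_s$ consist of the pairs $(g,\lambda)$ with the following properties. The function $g$ is continuously differentiable on $[-1,1]$, with $|g(0)|\le1$ and $1/2\le g'\le2$. On $[-1,1]\times\mathbb R$ we have $1/2\le\lambda\le2$, and the partial derivatives of $\lambda$ of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$. For an estimator $\tilde g$, put

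$$
\Delta_n(\tilde g)=\sup_{(g,\lambda)\in\mathcal G_s}\ \sup_{|x|\le1/2}|E\tilde g(x)-g(x)|.
$$

**Theorem 5.5.** *For each $s>0$, the infimum of $\Delta_n(\tilde g)$ is*

(a) *of exact order $n^{-1/2}$ over estimators that are nondecreasing in $x$, an order attained by $\hat g$;*

(b) *of exact order $n^{-(1+s)/2}$ over sign-respecting estimators, an order attained by* (3.1) *with $w=n^{-(1+s)/2}$ and $t_0$ sufficiently small;*

(c) *zero, for every $n$, over all estimators.*

*The lower bound in* (a) *holds even if it is known that $\lambda\equiv1$.*

Hall and Park obtained a centered limit law for their corrected estimator at each fixed boundary. Part (a) shows that no method of making the estimated curve monotone can give bias $o(n^{-1/2})$ uniformly over $\mathcal G_s$.

## 6. Technical details

The letters $c,C$ denote positive constants that may change from line to line. Auxiliary notation is local to each subsection. By interpolation, the derivatives of order at most $k$ of members of $\mathcal F_s$ are uniformly bounded on $I_a$. The same holds for the intensities in $\mathcal G_s$.

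We twice use the entire function $\Psi(z)=(\sin\sqrt z/\sqrt z)^4$. It satisfies

$$
\Psi\ge\tfrac12\ \text{ on }[0,1],\qquad 0\le\Psi(u)\le\min(1,u^{-2})\ \text{ for }u\ge0,\qquad|\Psi(z)|\le e^{4|\operatorname{Im}\sqrt z|}. \tag{6.1}
$$

### 6.1. Proof of Proposition 4.1

(a) Let $\psi\in\mathcal P_s$ and $\varphi=\psi-\psi'$. Then $\psi-\psi_\varphi$ is a multiple of $e^u$. It vanishes, because $\psi$ is integrable and $\psi_\varphi$ has polynomial growth. If $K\le1$ then $\int K\psi\le\int\psi$. Hence $C_s\le C_*:=\inf_{\mathcal K_s^+}C(K)<\infty$.

For the converse, note that $\psi_\varphi(0)-\int K\psi_\varphi$ is unchanged when a polynomial of degree at most $k$ is added to $\varphi$. We may thus restrict $\varphi$ to the set
$$\{\varphi:[\varphi]_s\le1,\ \varphi(0)=\dots=\varphi^{(k)}(0)=0\}.$$
This set is convex, symmetric and compact for local $C^k$ convergence. The functional is continuous on it, since $|\varphi(u)|\le u^s$, and is affine in each of $\varphi$ and $K$. The minimax theorem [Fan (1953)] therefore gives $\varphi_0$ such that $\psi_{\varphi_0}(0)-\int K\psi_{\varphi_0}\ge C_*$ for every $K\in\mathcal K_s^+$.

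Now consider all bounded, compactly supported $K\le1$. The vector $(1,0,\dots,0)$ is interior to the set of their moment vectors of orders $0,\dots,k$. To see this, take a member of $\mathcal K_s$ bounded by $1/2$ and add small polynomials restricted to $[0,1]$. Lagrange multipliers for the moment constraints thus exist. That is, there is a polynomial $P$ of degree at most $k$ such that $\psi=\psi_{\varphi_0}+P$ satisfies
$$\psi(0)-\int K\psi\ge C_*\quad\text{for all bounded, compactly supported }K\le1.$$
Taking $K$ very negative on an interval shows that $\psi\ge0$. Taking $K=I_{[0,R]}$ and letting $R\to\infty$ gives $\psi(0)-\int\psi\ge C_*$. So $\psi\in\mathcal P_s$ and $C_s=C_*$.

Positivity of $C_s$ follows by taking a small multiple of any smooth, compactly supported $\psi\ge0$ with $\psi(0)>\int\psi$.

Finally, any $\psi\in\mathcal P_s$ has $[\psi']_s\le2$. Together with $\int_u^{u+1}\psi\to0$, this implies by interpolation that $\psi^{(j)}(u)\to0$ as $u\to\infty$, for $j\le k+1$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\psi_R=\psi\,\chi(\cdot-R)$. Leibniz' rule gives $[\psi_R-\psi_R']_s\le1+o(1)$ as $R\to\infty$. Normalizing $\psi_R$ proves the assertion about compact support.

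(b) Let $V(u)=2(1-e^{-u})-u$, which is nonnegative on $[0,u_*]$ and vanishes at both ends. For $\psi\in\mathcal P_1$ and $\varphi=\psi-\psi'$, integration by parts gives

$$
\psi(0)-\int_0^{u_*}\psi+(u_*-1)\psi(u_*)=\int_0^{u_*}V'\varphi=-\int_0^{u_*}V\varphi'\le\int_0^{u_*}V=u_*-\tfrac12u_*^2.
$$

The left side is at least $\psi(0)-\int_0^\infty\psi$. Equality holds throughout for $\varphi(u)=(u_*-u)_+$ and $\psi=\psi_\varphi$.

(c) Take $\psi(u)=\Psi(4u)$, so that $\psi(0)-\int\psi\ge1/2$. If $u\ge0$ and $|z-u|\le s^2$, then $|\operatorname{Im}\sqrt z|\le s$. Cauchy's estimates and (6.1) give $[\psi-\psi']_s\le3\,s!\,e^{8s}s^{-2s}$. Hence $C_s\ge s^se^{-8s}/6$.

Conversely, let $K$ represent evaluation at $0$ on the polynomials of degree less than $s$ in $L^2[0,s^2]$. Its Legendre expansion gives $|K|\le s^{-2}\sum_{l<s}(2l+1)=1$. By Taylor's theorem, $C_s\le C(K)\le s^{2s+2}/(s+1)!$. ∎

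### 6.2. Proof of Theorem 5.1

All bounds are uniform over $\mathcal F_s$. Write $T=\hat a_K-X_{(n)}$, let $\Pi$ be the product over $i\le N$ in (2.3), and put $\delta_n=(\log n)^2/n$.

We have $|\hat\rho|\le Cn^J$. Since $q_x\le B/F(x)$,

$$
E(|\Pi|^r\mid X_{(n)}=x,\ p)\le[1+C/\{NF(x)\}]^N,\qquad r=1,2. \tag{6.2}
$$

Integrating against $nF^{n-1}f$ gives
$$E(|T|^r;\ X_{(n)}<a-\delta_n)\le Cn^{2J+1}(1-b\delta_n+C/N)^N.$$
This is smaller than every power of $1/n$, as is $\int_{-\infty}^{a-\delta_n}F^n$. We may therefore condition on $X_{(n)}=x\in[a-\delta_n,a]$.

Write $q=q_x$ and $z=q(0)/p$. For large $n$ we have $q(0)\in[b,2B]$, so $z$ stays in a compact subset of $(0,\infty)$. On that set each derivative of $\rho$ is bounded uniformly in $n$. Also $\rho(1)\ge1$ and $\rho'(1)=O(1/n)$.

Taylor's theorem and Rosenthal's inequality give, for each $r<\infty$,

$$
\|z-1\|_r=O(n^{-\gamma}),\qquad E\hat q_l=q(0)+O(h^s),\qquad\|\hat q_l-q(0)\|_r=O(n^{-c}),
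$$

where $c$ does not depend on $r$. Thus $\|\hat\rho-\rho(1)\|_r=O(n^{-c})$ for each $r$. It follows that the negative part of $\hat\rho$ has mean smaller than every power of $1/n$. With (6.2) and independence of the blocks, it also follows that $ET^2=O(n^{-2})$. Since $E(a-X_{(n)})^2=O(n^{-2})$, this proves the claim about mean squared error.

By independence, $E(\hat\rho\mid p)$ is the Taylor polynomial of $\rho$ about $1$, evaluated at $z+O(h^s)$. Hence

$$
|E(\hat\rho\mid p)-\rho(z)|\le C\{|z-1|^{J+1}+h^s(|z-1|+h^s+n^{-1})\}.
$$

The right side has mean $o(n^{-s})$, because $\gamma(J+1)>s$ and $h^s=n^{-s+\gamma/2}$.

Let $Q$ be the Taylor polynomial of $q$ at $0$, of degree $k$, and put
$$\Gamma(p)=\int K(pu)(q-Q)(u/N)\,du=O(n^{-s}).$$
The moment conditions on $K$ give

$$
E(\Pi\mid p)=\Big\{1-\frac{z+\Gamma(p)}N\Big\}^N=\frac{1-\Gamma(p)+o(n^{-s})}{z\rho(z)}.
$$

Consequently $nq(0)t(x)-1=-E\Gamma(p)+o(n^{-s})$.

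Put $\theta=f(a)$ and $p'=n\theta/N$. Then $p-p'\to0$ in probability, and
$$|\Gamma(p)-\Gamma(p')|\le Cn^{-s}\int|K(pu)-K(p'u)|\,du.$$
Dilation is continuous in $L^1$, so we may replace $E\Gamma(p)$ by $\Gamma(p')$.

Define $\varphi(u)=L^{-1}(n\theta)^sf\{a-u/(n\theta)\}$ for $u\le n\theta/B$, and continue it by its Taylor polynomial of degree $k$. Then $[\varphi]_s\le1$. At $x=a-v/(n\theta)\ge a-\delta_n$ we have $F(x)^n=e^{-v}\{1+o(1)\}$ and

$$
nq_x(0)t(x)-1=L\theta^{-s-1}n^{-s}\Big\{\varphi(v)-\int K(u)\varphi(v+u)\,du+o(1)\Big\}.
$$

The expression in braces is uniformly bounded. By (2.2), the bias is
$$L\theta^{-s-2}n^{-s-1}\Big\{\psi_\varphi(0)-\int K\psi_\varphi+o(1)\Big\}.$$
Since $\theta\ge b$, the theorem follows. ∎

### 6.3. Proof of Theorem 5.2

The upper bound follows from Theorem 5.1 and Proposition 4.1(a). For the lower bound, suppose that along a subsequence the estimators $X_{(n)}+T$, with $T\ge0$, have worst-case bias at most $Mn^{-s-1}$. We show that $M\ge C_sLb^{-s-2}$.

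*Step 1: Perturbations.* Fix $1/B<a_0<a_1<1/b$ and $0<L'<L$. Put
$$\varepsilon=L'a_0^{s+1}n^{-s},\qquad M'=M/(L'a_0^{s+2}).$$
For $a\in[a_0,a_1]$ and a fixed, compactly supported $\varphi$ with $[\varphi]_s\le1$, define the density

$$
f_{a,\varphi}(x)=(aZ)^{-1}\exp[\varepsilon\varphi\{n\log(a/x)\}],\qquad0<x\le a,
$$

where $Z$ is the normalizing constant. In terms of $v=n(a-x)/a$, the argument of $\varphi$ is $-n\log(1-v/n)$. This converges to $v$, with all derivatives, on compact sets. By the chain rule, $[f_{a,\varphi}]_s\le\{1+o(1)\}\varepsilon n^sa^{-s-1}$. Hence $f_{a,\varphi}\in\mathcal F_s$ for large $n$. Here and below, all bounds are uniform in $a$.

Let $\psi=\psi_\varphi$. Direct integration gives

$$
Z^n=1+\varepsilon\int\varphi+o(\varepsilon),\qquad
F_{a,\varphi}(ae^{-u/n})^n=e^{-u}\Big\{1-\varepsilon\int_0^u\varphi+o(\varepsilon)\Big\},
$$

the latter uniformly in $u\ge0$. Under $f_{a,\varphi}$, therefore,
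$$\frac naE(a-X_{(n)})=\frac n{n+1}-\varepsilon\psi(0)+o(\varepsilon).$$

Write $E_a$ for expectation under the uniform law on $[0,a]$. Put $\tau=nT/a$, $U_i=n\log(a/X_i)$ and $S_\varphi=S_\varphi(a)=\sum_i\varphi(U_i)$. The likelihood ratio of $f_{a,\varphi}$ with respect to the uniform law is $Z^{-n}e^{\varepsilon S_\varphi}$. Since $\int\varphi=\psi(0)+\int\psi$, the assumed bound on bias yields

$$
\Big|E_a(\tau e^{\varepsilon S_\varphi})-\frac n{n+1}-\varepsilon\int\psi\Big|\le\varepsilon\{M'+o(1)\}. \tag{6.3}
$$

*Step 2: Linearization.* No second moment of $T$ is available, so we obtain the required integrability from (6.3) itself. Let $[0,R]$ contain the support of $\varphi$, and let $N$ be the number of $U_i\le R$.

For each $H\ge1$, dilating a smooth cutoff gives a compactly supported $\varphi_H\ge0$ that equals $H$ on $[0,R]$ and has $[\varphi_H]_s\le1$ and $\int\varphi_H\le CH^{1+1/s}$. Apply (6.3) to $\varphi_H$ and to $0$. Since $\tau\ge0$,

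$$
\limsup_n\ \sup_a\ \varepsilon^{-1}E_a\{\tau(e^{H\varepsilon N}-1)\}\le CH^{1+1/s}. \tag{6.4}
$$

In particular, $E_a(\tau N)=O(1)$.

Let $0<\delta\le1$ and $H\ge\max(2\|\varphi\|_\infty,1/\delta)$. Treating $\varepsilon N\le\delta$ and $\varepsilon N>\delta$ separately, we find

$$
|\sinh(\varepsilon S_\varphi)-\varepsilon S_\varphi|\le C\delta^2\varepsilon N+2e^{-H\delta/2}(e^{H\varepsilon N}-1).
$$

Use (6.4), and let $n\to\infty$, then $H\to\infty$, then $\delta\to0$. This shows that $E_a\{\tau\sinh(\varepsilon S_\varphi)\}=\varepsilon E_a(\tau S_\varphi)+o(\varepsilon)$. Applying (6.3) to $\varphi$ and $-\varphi$ now gives

$$
E_a(\tau S_\varphi)\le\int\psi+M'+o(1). \tag{6.5}
$$

*Step 3: Averaging over the endpoint.* Take a compactly supported $\psi\in\mathcal P_s$ and $\varphi=\psi-\psi'$. For fixed data and $a>X_{(n)}$,

$$
-\frac{\partial}{\partial a}\big[a^{-n}\{S_\psi(a)-\psi(0)\}\big]=na^{-n-1}\{S_\varphi(a)-\psi(0)\}.
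$$

Integrate from $\max(a_0,X_{(n)})$ to $a_1$. Then multiply by $T$ and integrate over the data in $[0,a_1]^n$.

Since $\psi\ge0$, we always have $S_\psi\ge0$. Moreover $S_\psi(X_{(n)})\ge\psi(0)$, because the largest observation contributes $\psi(0)$. As $T\ge0$, we obtain

$$
\int_{a_0}^{a_1}E_a[\tau\{S_\varphi-\psi(0)\}]\,da\ge-\psi(0)E_{a_0}T-E_{a_1}\{TS_\psi(a_1)\}\ge-C/n.
$$

The last inequality uses $E_a\tau\to1$ and $E_a(\tau N)=O(1)$. Comparison with (6.5) gives $\psi(0)-\int\psi\le M'$. By Proposition 4.1(a), $M\ge C_sL'a_0^{s+2}$. Finally let $L'\uparrow L$ and $a_0\uparrow1/b$. ∎

### 6.4. Proof of the lower bound in Theorem 5.3

Fix $a\in(1/B,1/b)$, and put $w=a/(16n)$ and $\varepsilon=e^{-C\sqrt n}$. Let
$$\lambda_0=1,\qquad\lambda_1(x)=1+2\varepsilon\Psi\{(a-x)/w\}.$$
Consider the four densities proportional to $\lambda_0$ or $\lambda_1$, on $[0,a]$ or on $[0,a-w]$. By (6.1), they belong to $\mathcal A$ when $C$ and $n$ are large. Let $F_i$ and $E_i$ refer to $\lambda_i$ on $[0,a]$, and let $E_i'$ refer to $\lambda_i$ on $[0,a-w]$.

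Suppose that $T\ge0$ and that $X_{(n)}+T$ has worst-case bias $\Delta$. The quantity

$$
H_i=E_i(T;\ X_{(n)}>a-w)=E_iT-F_i(a-w)^nE_i'T
$$

differs by at most $2\Delta$ from $H_i^*=\int_{a-w}^aF_i^n$.

We have $a^{-1}\int_0^a\lambda_1\le1+\varepsilon/(4n)$. Also $\lambda_1\ge1$ on $[0,a]$, and $\lambda_1\ge1+\varepsilon$ on $[a-w,a]$. On the event $X_{(n)}>a-w$, the likelihood ratio is therefore at least $(1+\varepsilon)e^{-\varepsilon/4}\ge1+\varepsilon/2$. Hence $H_1\ge(1+\varepsilon/2)H_0$.

On the other hand, $F_1\le F_0$ on $[a-w,a]$, so $H_1^*\le H_0^*$. Thus
$$(1+\varepsilon/2)(H_0^*-2\Delta)\le H_0^*+2\Delta.$$
Since $H_0^*\ge w/2$, we conclude that $\Delta\ge\varepsilon w/20$. ∎

### 6.5. Proof of the upper bound in Theorem 5.3

We need two lemmas. The first replaces an unbiased estimator of a power by a bounded one. Norms on $\{-1,1\}^N$ refer to the uniform law, and $\sigma_S=\prod_{i\in S}\sigma_i$.

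**Lemma 6.1.** *Let $1\le d\le r$ be integers, let $M>0$, and put $U=d!\,M^{-d}\sum_{|S|=d}\sigma_S$. There is a function $G$ on $\{-1,1\}^N$ that has the same coefficient of $\sigma_S$ as $U$ whenever $|S|\le r$, and satisfies*
$$\|G\|_\infty\le(2e^2rN/M^2)^{d/2}.$$

*Proof.* A polynomial $P$ of degree at most $l$ on the cube satisfies $\|P\|_t\le(t-1)^{l/2}\|P\|_2$ for $t\ge2$, and $\|P\|_2\le e^l\|P\|_1$ [O'Donnell (2014), Theorems 9.21 and 9.22].

Take $t=2r/d$, with conjugate exponent $t'$. Since $\|U\|_2\le(dN/M^2)^{d/2}$, we have $\|U\|_t\le(2rN/M^2)^{d/2}$. If $P$ has degree at most $r$, then
$$\|P\|_{t'}\le\|P\|_1^{1-2/t}\|P\|_2^{2/t}\le e^d\|P\|_1.$$
Thus $|E(UP)|\le(2e^2rN/M^2)^{d/2}\|P\|_1$. Extend this functional to $L^1$ by the Hahn–Banach theorem, and let $G$ represent the extension. ∎

**Lemma 6.2.** *There are absolute constants $\eta,c,C>0$ with the following property. Let $v$ be unknown, real on $[0,1]$, and holomorphic with $|v|\le\eta$ on $|z|<e^4$. From a Poisson process on $[0,1]$ with intensity $\nu(1+v)$, where $\nu$ is known, one can construct a randomized statistic $W\in[1/2,3/2]$ such that*

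$$|EW-\{1+v(0)\}^{-1}|\le Ce^{-c\sqrt\nu}.$$

*Proof.* We may assume that $\nu$ is large. We decompose $v(0)$ over scales $4^{-j}$, $0\le j\le J$, with $J$ chosen in Step 2. Forcing the estimators to be bounded creates biases that depend on certain local averages of $v$. We decompose those averages in the same way, which allows the biases to be removed by a Neumann series.

*Step 1: Coordinates.* Let $\Omega_j(y)=(1+4^j)/(1+4^jy)^2$, a probability density on $[0,1]$. Then $\Omega_{j-1}\le16\Omega_j$. Also $\Omega_i(y)\le8\Omega_j(y)$ when $i\ge j$ and $y>4^{-j}$.

With $y=\sin^2\vartheta$, put $\omega_j(y)=\{\sin(2^j\vartheta)/(2^j\sin\vartheta)\}^4$. This is a polynomial in $y$ of degree $2^{j+1}-2$. It is at least $(2/\pi)^4$ on $[0,4^{-j}]$, and at most $\min\{1,(4^jy)^{-2}\}$ on $[0,1]$.

Let $L_j$ be the reproducing kernel of the polynomials of degree less than $3\cdot2^j$ in $L^2[0,1]$. Its Legendre expansion gives $|L_j|\le9\cdot4^j$. For $0\le u\le4^{-j}$, the kernel
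$$K_j(u,y)=L_j(u,y)\,\omega_j(y)/\omega_j(u)$$
reproduces the value at $u$ of each polynomial of degree less than $2^j$, and $|K_j(u,\cdot)|\le C\Omega_j$.

Let $\mathcal I$ be the set of pairs $\alpha=(i,j)$ with $0\le j\le J$ and $i\in\{j,\dots,J\}\cup\{*\}$. Define $\Omega_{*j}=K_j(0,\cdot)$, $\Omega_{ii}=\Omega_i$ and $\Omega_{i,-1}=\Omega_{*,-1}=0$. For $0\le j<i\le J$, define

$$
\Omega_{ij}(y)=\Omega_i(y)I(y>4^{-j})+\int_0^{4^{-j}}\Omega_i(u)K_j(u,y)\,du.
$$

This function has the same moments as $\Omega_i$ of all orders less than $2^j$. For a suitable absolute constant $A\ge1$, the functions
$$h_\alpha=(\Omega_{ij}-\Omega_{i,j-1})/A$$
satisfy $|h_\alpha|\le\Omega_j$. When $j\ge1$, they annihilate polynomials of degree less than $2^{j-1}$.

Set $x_\alpha=\frac12\int h_\alpha v$ and $m_j=\frac12\int\Omega_jv$. The $l$th Taylor coefficient of $v$ has modulus at most $\eta e^{-4l}$. Hence $|x_\alpha|\le4\eta\exp(-2^{j+1})$, and by telescoping,

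$$
m_i=A\sum_{j\le i}x_{ij},\qquad v(0)=2A\sum_{j\le J}x_{*j}+O(e^{-2^J}). \tag{6.6}
$$

Put
$$\theta_j=(80A)^{-1}\{(j+1)^{-2}+(J-j+1)^{-2}\},$$
so that $2A\sum_j\theta_j\le1/10$. For a sufficiently small absolute $\eta$,

$$
|x_\alpha|\le\theta_je^{-2^j}/100,\qquad|m_j|\le1/2. \tag{6.7}
$$

*Step 2: Thinning.* Let $r_j=2^{J-j}$ and $M_j=8e^2r_j/\theta_j^2$. Independently give each observed point $y$ at most one label, choosing $(\alpha,\pm)$ with probability $M_j\{\Omega_j(y)\pm h_\alpha(y)\}/(4\nu)$. These probabilities sum to at most

$$
\nu^{-1}\sum_j(J-j+2)M_j4^j\le C\nu^{-1}4^J\sum_{l\ge0}(l+2)(l+1)^42^{-l}.
$$

Choose the largest $J$ for which the right side is at most $1$. Then $2^J\ge c\sqrt\nu$.

To the count with label $(\alpha,\pm)$, add an independent Poisson variable with the known mean $M_j(1\mp\int h_\alpha)/4$. The resulting counts are independent Poisson variables with means $M_j(1+m_j\pm x_\alpha)/2$.

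List the signs for each $\alpha$ in random order. We then have, independently for different $\alpha$, a Poisson number $N_\alpha$ of independent signs. The mean of $N_\alpha$ is $M_j(1+m_j)$, and each sign has mean $\xi_\alpha=x_\alpha/(1+m_j)$.

*Step 3: Powers.* For $1\le d\le r_j$, apply Lemma 6.1 to these signs, with $r=r_j$ and $M=M_j$. Let $G_{\alpha,d}=G$ if $N_\alpha\le4M_j$, and $G_{\alpha,d}=0$ otherwise. Then $|G_{\alpha,d}|\le\theta_j^d$.

For $N\le4M_j$, the Cauchy–Schwarz inequality and Parseval's identity give

$$
|E(G-U\mid N_\alpha=N)|\le\theta_j^d\Big\{\sum_{l>r_j}\binom Nl\xi_\alpha^{2l}\Big\}^{1/2}\le\theta_j^de^{-2^J}.
$$

The last step uses $\binom Nl\le(32e^3/\theta_j^2)^l$ for $l>r_j$, and $|\xi_\alpha|\le\theta_je^{-2^j}/50$.

Also $E(U\mid N_\alpha=N)=N(N-1)\cdots(N-d+1)(\xi_\alpha/M_j)^d$. Summing over $N$ gives

$$
|EG_{\alpha,d}-x_\alpha^d\{1-e_{jd}(m_j)\}|\le\theta_j^de^{-2^J}, \tag{6.8}
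$$

where

$$
e_{jd}(m)=e^{-M_j(1+m)}\sum_{l>4M_j-d}\frac{\{M_j(1+m)\}^l}{l!}.
$$

*Step 4: Inversion.* Consider real power series $\sum_{\mathbf d}c_{\mathbf d}Z^{\mathbf d}$ in indeterminates $Z_\alpha$, $\alpha\in\mathcal I$. Give them the norm $\sum|c_{\mathbf d}|\theta^{\mathbf d}$, where $\theta^{\mathbf d}=\prod_{\alpha=(i,j)}\theta_j^{d_\alpha}$. The series of finite norm form a Banach algebra. By (6.7), evaluation at $x=(x_\alpha)$ is continuous on it.

The linear forms $\mu_i=A\sum_{j\le i}Z_{ij}$ have norm at most $1/10$, and $\mu_i(x)=m_i$ by (6.6). For $d\le r_j$ we have $d\le M_j$. Since $1.1e<3$,

$$
\|e_{jd}(\mu_j)\|\le e^{-0.9M_j}\sum_{l>3M_j}\frac{(1.1M_j)^l}{l!}\le e^{-0.9M_j}e^{(1.1e-3)M_j}\le e^{-0.9M_j}.
$$

As $M_j\ge59\cdot2^{J-j}$, these bounds sum over $\alpha\in\mathcal I$ to less than $1/4$.

Call $\mathbf d$ *light* if $\sum_{\alpha=(i,j)}2^jd_\alpha\le2^J$. This implies $d_\alpha\le r_j$ for each $\alpha$. For light $\mathbf d$, put

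$$
G_{\mathbf d}=\prod_{\alpha:\,d_\alpha\ge1}G_{\alpha,d_\alpha},\qquad
\mathcal TZ^{\mathbf d}=Z^{\mathbf d}\prod_{\alpha=(i,j):\,d_\alpha\ge1}\{1-e_{jd_\alpha}(\mu_j)\}.
$$

For other $\mathbf d$, put $G_{\mathbf d}=0$ and $\mathcal TZ^{\mathbf d}=Z^{\mathbf d}$. This defines a linear operator with $\|\mathcal T-\mathrm{Id}\|\le e^{1/4}-1<1/2$. Hence $\|\mathcal T^{-1}\|\le2$.

For every $\mathbf d$,

$$
|G_{\mathbf d}|\le\theta^{\mathbf d},\qquad|EG_{\mathbf d}-(\mathcal TZ^{\mathbf d})(x)|\le|\mathcal I|\,\theta^{\mathbf d}e^{-2^J}. \tag{6.9}
$$

For light $\mathbf d$ this follows from independence and (6.8), since $0\le e_{jd}(m_j)\le1$. For other $\mathbf d$ it follows from (6.7).

The series $\Phi=(1+2A\sum_jZ_{*j})^{-1}-1$ has norm at most $1/9$. Write $\mathcal T^{-1}\Phi=\sum c_{\mathbf d}Z^{\mathbf d}$. Its coefficients do not depend on $v$. Define
$$W=1+\sum_{\mathbf d}c_{\mathbf d}G_{\mathbf d}.$$
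By (6.9), $|W-1|\le2/9$ and $EW=1+\Phi(x)+O(J^2e^{-2^J})$. The lemma now follows from (6.6). ∎

We now prove the upper bound in the theorem. Condition on $X_{(n)}=x\ge a-1/(2B)$. Then $q=q_x$ extends holomorphically from $[0,1/(2B)]$ to $|y|<1/B$, with $|q|\le2B^2/b$ and $q(0)\ge b$. Choose a small $\ell>0$, depending only on $b$ and $B$, such that $|q(\ell z)-q(0)|\le\eta b/4$ for $|z|<e^4$.

Let $p$ be $\ell^{-1}$ times the proportion of the first $\lfloor n/2\rfloor$ distances lying in $[0,\ell]$, truncated to $[b,2B^2/b]$. By Hoeffding's inequality, $|p-q(0)|\le\eta b/2$ except with probability $O(e^{-cn})$. On that event, $v(z)=q(\ell z)/p-1$ satisfies the hypothesis of Lemma 6.2.

Take a Poisson number, with mean $n/4$, of the remaining distances. Those in $[0,\ell]$, divided by $\ell$, give a Poisson process with intensity $\nu(1+v)$, where $\nu=n\ell p/4$. Compute $W$ from this process. If too few distances remain, which has probability $O(e^{-cn})$, set $W=1$.

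The correction $T=W/(np)$ always lies in $[0,2/(nb)]$. For the values of $x$ considered, it satisfies $nq_x(0)t(x)=1+O(e^{-c\sqrt n})$. Smaller values of $x$ contribute $O(e^{-cn})$ to (2.2). ∎

### 6.6. Proof of Theorem 5.4

We use the geometric series for a reciprocal. Put $\kappa=1-b/(2B)>1/2$ and

$$
T=\frac1{2Bn}\sum_{j=0}^{n-1}\prod_{i=1}^j\Big\{1-\frac{I(D_i\le h)}{2Bh}\Big\}.
$$

With $f_h(x)=\{F(x)-F(x-h)\}/h\le B$,

$$
ET=\int_{a-B}^a\frac f{2B}\sum_{j=0}^{n-1}F^{n-1-j}\Big(F-\frac{f_h}{2B}\Big)^j\,dx.
$$

For $x\le a-1/(2B)$, both $F$ and $|F-f_h/(2B)|$ are at most $\kappa$. That range therefore contributes $O(n\kappa^n)$ to $ET$ and to $\int F^n$.

On the remaining range, fix $n$ and let $h\to0$. By equicontinuity, the integrand converges, uniformly over the class, to $F^n-\{F-f/(2B)\}^n$. Here too $|F-f/(2B)|\le\kappa$. So for small enough $h=h(n)$, the worst-case bias is $O(n\kappa^n)$. ∎

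### 6.7. Proof of Theorem 5.5

*Upper bounds.* Let $|x|\le1/2$. The part of the support to the left of $x$ and above height $g(x)-u$ has area at least $\min(u^2,u)/4$. Hence

$$
0\le g(x)-E\hat g(x)\le Cn^{-1/2}, \tag{6.10}
$$

with $C$ absolute. This is the upper bound in (a).

Suppose $|x'|\le3/4$ and $y\le g(x')$. For small $t_0$, the region used by $S(x',y)$ lies in the support. The Poisson generating functional and the moment conditions on $K$ give

$$
ES(x',y)=\int_0^{t_0}\exp[-nt\{\lambda(x',y)+O(t^{s/2})\}]\,dt=\frac{1+O(n^{-s/2})}{n\lambda(x',y)}.
$$

Here $t_0$ is chosen so that the $O(t^{s/2})$ term has modulus at most $1/4$.

For $x'>x$, the variables $S(x',y)$ and $\hat g(x)$ depend on disjoint regions, and so are independent. The Mecke formula therefore gives, for $w\le1/4$,

$$
E\check g(x)-E\hat g(x)=\frac1w\int_x^{x+w}\!\!\int_{-\infty}^{g(x')}P\{\hat g(x)<y\}\,n\lambda(x',y)\,ES(x',y)\,dy\,dx'. \tag{6.11}
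$$

The right side is $\{1+O(n^{-s/2})\}\{g(x)-E\hat g(x)+O(w)\}$. With (6.10), this proves the upper bound in (b).

For (c), fix $n$. Replace $S(x',y)$ by
$$\frac1{2n}\sum_{j=0}^J\prod_{l=1}^j\Big(1-\frac{N_l}{2n|Q_l|}\Big).$$
Here $Q_1,\dots,Q_J$ are congruent rectangles partitioning $(x',x'+h]\times[y-h,y)$, and $N_l$ counts the data in $Q_l$. As $h\to0$, the product $n\lambda ES$ converges uniformly to $1-(1-\lambda/2)^{J+1}$. Formula (6.11) still holds. Taking $J$ large, and then $h$ and $w$ small, makes the worst-case bias arbitrarily small.

*Lower bounds.* Now put $w=\delta n^{-1/2}$, where $0<\delta\le1/12$. Let $\chi(u)=\frac14\cos^2(\pi u/2)I(|u|\le1)$, and define
$$g_0(x)=x,\qquad g_1(x)=x+w\chi(x/w).$$
The region between the graphs has area at most $w^2/2$ and lies in $[-2w,2w]^2$. Let $\mathcal E$ be the event that it contains a data point. Under $(g_1,\lambda)$, conditional on $\mathcal E^c$, the data have the law corresponding to $(g_0,\lambda)$. Write $\Delta=\Delta_n(\tilde g)$.

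For (a), take $\lambda\equiv1$ and $T=\tilde g(w)-\tilde g(0)\ge0$. Then
$$E_{g_1}T\ge e^{-\delta^2/2}E_{g_0}T\ge\tfrac78E_{g_0}T.$$
The true increments are $3w/4$ and $w$, respectively. Hence $\frac34w+2\Delta\ge\frac78(w-2\Delta)$, and so $\Delta\ge w/32$.

For (b), let $\omega$ be smooth, with $0\le\omega\le1$, equal to $1$ on $[-2,2]^2$ and supported in $[-3,3]^2$. Put
$$\lambda_0=1,\qquad\lambda_1(x,y)=1+\varepsilon\omega(x/w,y/w),\qquad\varepsilon=cw^s.$$
For small $c$, all four pairs $(g_j,\lambda_i)$ belong to $\mathcal G_s$.

Let $E_i$ refer to $(g_1,\lambda_i)$, and put $T=\tilde g(0)-\hat g(0)\ge0$ and $H_i=E_i(T;\mathcal E)$. Subtracting the contribution of $\mathcal E^c$ from $E_iT$ gives

$$
|H_i-w/4+E_i\{\hat g(0);\mathcal E\}|\le2\Delta. \tag{6.12}
$$

The likelihood ratio $\Lambda$ of $(g_1,\lambda_1)$ to $(g_1,\lambda_0)$ is always at least $e^{-36\delta^2\varepsilon}$. Hence $E_0|\Lambda-1|\le72\delta^2\varepsilon$. On $\mathcal E$ we have $\Lambda\ge(1+\varepsilon)e^{-36\delta^2\varepsilon}\ge1+\varepsilon/2$. Therefore

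$$
H_1-H_0\ge\varepsilon H_0/2. \tag{6.13}
$$

Next, $|\hat g(0)|\le V:=|\hat g(-3w)|$. The variable $V$ is independent of $(\Lambda,I_{\mathcal E})$, and $E_0V\le Cn^{-1/2}$ by (6.10). Since $P_0(\mathcal E)\le\delta^2/2$, we obtain

$$
|E_0\{\hat g(0);\mathcal E\}|\le C\delta w,\qquad|E_1\{\hat g(0);\mathcal E\}-E_0\{\hat g(0);\mathcal E\}|\le C\delta\varepsilon w,
$$

with $C$ absolute. Substituting these bounds and (6.12) into (6.13) gives
$$C\delta\varepsilon w+4\Delta\ge\tfrac12\varepsilon(w/4-C\delta w-2\Delta).$$
For a sufficiently small fixed $\delta$, it follows that $\Delta\ge c\varepsilon w$, which is of order $n^{-(1+s)/2}$. ∎
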